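# The Breakdown Point of Personalized PageRank on Neighborhood Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR), run on the $r$-neighborhood graph of a sample, recovers well-conditioned density clusters. We ask how many points an adversary must add or delete to change its output. Take $n$ samples from a density bounded above and below on $[0,1]^d$, with $nr^d\gtrsim\log n$ and teleportation parameter $r^2\le\alpha\le1/2$. We show that the fraction of points needed to move the PPR vector of an average seed by a constant in total variation has order
$$\alpha^{1/2},\quad \alpha^{1/2},\quad \alpha^{2/3},\quad \alpha^{5/6},\quad \alpha\log^2(1/\alpha)$$
in dimensions one to five, and order $\alpha$ in every higher dimension. For $d\ge3$ and small $\alpha$, an optimal attack only inserts points, arranged in branching trees that drain the random walk. When $\alpha\asymp r^2$ and $r$ is small, a budget of the same order can make a prescribed connected region an approximate sweep cut from most seeds in that region.

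## 1. Introduction

Let $X=\{x_1,\dots,x_n\}$ be drawn independently from a density $f$ on $\mathbb R^d$. The *density clusters* of $f$ are the connected components of its upper level sets. The manuscript *Local Spectral Clustering of Density Upper Level Sets* (Anonymous) and the work of Green et al. (2021) study when personalized PageRank finds these clusters. Their conditions are pointwise bounds on $f$, which a few misplaced observations can violate. We determine how many misplaced observations it takes to mislead the algorithm.

**Personalized PageRank.** For a finite collection $Z$ of points in $\mathbb R^d$, possibly with repetitions, join two points when their distance is at most $r$. There are no loops. Let $W_Z$ be the transition matrix of the simple random walk on this graph, with isolated vertices staying put. The PPR vector with seed $v\in Z$ and teleportation parameter $\alpha$ solves
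$$p_v^Z=\alpha e_v+(1-\alpha)\,p_v^ZW_Z. \tag{1}$$
Following Andersen et al. (2006), clusters are read off from the degree-normalized *sweep cuts*
$$S_v^Z(t)=\{x\in Z:u_v^Z(x)>t\},\qquad u_v^Z(x)=p_v^Z(x)/\deg_Z(x), \tag{2}$$
where $u_v^Z=0$ at isolated vertices.

**Corrupted samples.** An adversary inspects $X$, deletes some points, and adds others anywhere in $\mathbb R^d$. Call the result $Y$, and put $\varepsilon(Y)=|X\triangle Y|/n$.

The walk behind (1) takes about $1/\alpha$ steps, and from a random start each step is affected with probability $O(\varepsilon)$. So corruption is harmless when $\varepsilon\ll\alpha$. On the other hand, the walk travels a distance of about $r/\sqrt\alpha$, and it can be fenced in by deleting a fraction of order $\sqrt\alpha$ of the sample. The question is where the truth lies between $\alpha$ and $\sqrt\alpha$.

### 1.1. Summary of results

**Definition 1** (Breakdown point). *Let*
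$$\operatorname{err}(Y)=\frac1n\sum_{v\in X}\|p_v^X-p_v^Y\|_{TV},$$
*where a deleted seed contributes $1$. For $0<\eta<1$, the breakdown point is $\varepsilon^*(\eta)=\min\{\varepsilon(Y):\operatorname{err}(Y)\ge\eta\}$.*

Set
$$\varepsilon_d(\alpha)=\begin{cases}\alpha^{1/2},&d=1,2,\\ \alpha^{(d+1)/6},&d=3,4,\\ \alpha\log^2(1/\alpha),&d=5,\\ \alpha,&d\ge6.\end{cases} \tag{3}$$
Suppose that $f$ is bounded above and below on the unit cube and that $nr^d\gtrsim\log n$. We prove two things.

1. For each fixed $\eta$, with high probability $\varepsilon^*(\eta)\asymp\varepsilon_d(\alpha)$, uniformly over $r^2\le\alpha\le1/2$ (Theorems 1 and 2).

2. The same threshold governs the clusters. Below it, sweep cuts are stable on average over seeds (Corollary 1). Above it, when $\alpha\asymp r^2$ and $r$ is small, the adversary can choose the sweep cut up to a small error (Theorem 3).

**Organization.** Section 2 gives the assumptions, Section 3 the breakdown point, and Section 4 the consequences for clustering. All proofs are in the appendices.

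### 1.2. Related Work

The recovery guarantees of Green et al. (2021) build on Andersen et al. (2006) and Zhu et al. (2013), and concern uncorrupted samples. Breakdown points for finite samples go back to Donoho and Huber (1983). Hennig (2008) studies analogues for clustering.

The closest earlier stability result is the bound of Ng et al. (2001): altering the links at vertices of total PageRank $\varepsilon$ changes PageRank by $O(\varepsilon/\alpha)$. Its coupling proof gives the guarantee $\varepsilon\ll\alpha$ above, the best we know of in our setting. Como and Fagnani (2015) and Gaitonde and Mossel (2025) study perturbations of general Markov chains. Kapralov and Kochetkova (2026) identify expanding clusters surrounded by arbitrary noise. None of these works uses Euclidean geometry. We improve the guarantee $\varepsilon\ll\alpha$ by a power of $\alpha$ for $d\le4$ and by $\log^2(1/\alpha)$ for $d=5$, and show that it is optimal for $d\ge6$.

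Our attack combines two known mechanisms. Many small absorbing bodies act through their capacity (Rauch and Taylor, 1975; Cioranescu and Murat, 1982), and concave transport costs favor branching (Xia, 2003). Bressan and Sun (2018) balance absorption against branched transport in a model of tree roots. The proofs also use Lipschitz truncation (Acerbi and Fusco, 1984; Hajłasz, 1996) and the logarithmic estimate of Moser (1961).

## 2. Regular samples

We make two assumptions.

**(A1)** *Bounded density:* $f$ is supported on $[0,1]^d$, and $0<f_{\min}\le f\le f_{\max}<\infty$ there.

**(A2)** *Enough neighbors:* $r\le1$, $n\ge2$, and $nr^d\ge C_*\log n$, for a sufficiently large $C_*=C_*(d,f_{\min})$.

Let $h$ be the largest power of $1/2$ with $h\sqrt{d+3}\le r$, and put $m=1/h$ and $N=nh^d$. Divide the cube into $m^d$ *cells* of side $h$. Two points in the same cell, or in cells sharing a face, are always joined.

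**Definition 2.** *The sample is regular if $f_{\min}N\ge8$ and every cell contains between $f_{\min}N/2$ and $2f_{\max}N$ points.*

Under (A1)–(A2), Chernoff's inequality and a union bound show that $X$ is regular with probability at least $1-1/n$. Everything below is deterministic given regularity. Constants $c,C>0$ depend only on $d,f_{\min},f_{\max}$ unless we say otherwise.

## 3. Local Clustering on Corrupted Samples

**Theorem 1** (Stability). *For every $\eta\in(0,1)$ there is $c_\eta=c_\eta(d,f_{\min},f_{\max})>0$ with the following property. If $X$ is regular, $0<\alpha\le1/2$, and $\varepsilon(Y)\le c_\eta\,\varepsilon_d(\alpha)$, then $\operatorname{err}(Y)<\eta$.*

**Theorem 2** (Breakdown). *For every $\eta\in(0,1)$ there is $C_\eta=C_\eta(d,f_{\min},f_{\max})$ with the following property. If $X$ is regular and $r^2\le\alpha\le1/2$, then some $Y$ has $\varepsilon(Y)\le C_\eta\,\varepsilon_d(\alpha)$ and $\operatorname{err}(Y)\ge\eta$. If $d\ge3$ and $\alpha$ is below a constant depending on $\eta,d,f_{\min},f_{\max}$, this $Y$ can be obtained by adding points at locations that do not depend on the sample.*

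*Remark 1.* Here is a heuristic for (3). Measure lengths in cells, point counts in units of $N$, and conductances in units of $N^2$. A clump of $q$ points has volume $q^2$, so it holds the walk until teleportation and acts as a sink of strength $\alpha q^2$. A single cell can feed it only $O(1)$ current.

For $d\ge3$, a branching tree of radius $R$ can collect a current $R^{d-2}$. Its branches of length $s$ need $s^{(d-1)/2}$ points per cell, and together they cost $R^{d-2}s^{(5-d)/2}$. The trunk dominates this cost when $d<5$, the twigs dominate when $d>5$, and all scales contribute equally when $d=5$. For $d=3,4$, equating the cost of the trunk with that of the sink gives $R=\alpha^{-1/3}$ and the exponent $(d+1)/6$.

*Remark 2.* If no points are added, the proof of Theorem 1 works in every dimension with $\sqrt\alpha$ in place of $\varepsilon_d(\alpha)$. For $d\ge3$, adding points is therefore much more effective than deleting them.

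*Remark 3.* Averaging over seeds is necessary, since any one seed can be isolated by $O(nr^d)$ deletions. For the same reason, we control the number of misclassified points and do not claim exact recovery.

## 4. Implications and discussion

### 4.1. Sweep cuts

**Corollary 1.** *Let $X$ be regular. For every $Y$ and $t>0$,*
$$\frac1n\sum_{v\in X\cap Y}\Big(\big|S_v^X(2t)\setminus S_v^Y(t)\big|+\big|(S_v^Y(t)\cap X)\setminus S_v^X(t/2)\big|\Big)\le C\Big(\frac{\operatorname{err}(Y)}{t\,nr^d}+\varepsilon(Y)\,n\Big).$$

For a cluster of fixed size, the relevant threshold is the reciprocal of its graph volume, $t\asymp1/(n^2r^d)$. By Theorem 1, the right side is then $o(n)$ whenever $\varepsilon(Y)=o(\varepsilon_d(\alpha))$. So if the clean sweep cuts at $t/2$ and $2t$ both recover a density cluster up to $o(n)$ points, the corrupted cut at $t$ does too, for all but $o(n)$ of the seeds concerned.

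The next result gives a converse at the scale $\alpha\asymp r^2$, where the walk travels a distance of order one.

**Theorem 3** (Prescribing the cluster). *Let $\Omega\subset(0,1)^d$ be a nonempty connected open set whose boundary has measure zero, and let $\beta,\eta>0$. There are $K,t,r_0>0$, depending on these data and on $f_{\min},f_{\max}$, with the following property. If $X$ is regular, $r\le r_0$, and $\alpha=\beta r^2$, then some $Y$ with $\varepsilon(Y)\le K\varepsilon_d(\alpha)$ satisfies*
$$\Big|\Big(S_v^Y\big(t/(n^2r^d)\big)\cap X\Big)\,\triangle\,(\Omega\cap X)\Big|\le\eta n$$
*for all but $\eta n$ seeds $v\in\Omega\cap X$.*

Suppose that $\Omega$ contains a density cluster $\mathcal C'$ and splits another cluster $\mathcal C$ into two parts, with all three sets of positive volume. Sweep cuts are nested. For small $\eta$ and these seeds, every sweep cut therefore either misses most of $\mathcal C\setminus\Omega$ or contains most of $\mathcal C'$.

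### 4.2. Comparison with density-based linkage

Consider the DBSCAN-type rule that keeps vertices of degree at least $k\asymp nr^d$ and returns connected components. A chain of $O(1/r)$ clumps, each of $k+1$ points, merges any two of its clusters at cost $\varepsilon=O(r^{d-1})$. On the same graph, with $\alpha\asymp r^2$, the comparison is as follows.

| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Breakdown point of PPR | $r$ | $r^{4/3}$ | $r^{5/3}$ | $r^2\log^2(1/r)$ | $r^2$ |
| Cost of the chain | $r$ | $r^2$ | $r^3$ | $r^4$ | $r^{d-1}$ |

At equal radius and for $d\ge3$, PPR withstands polynomially more corruption. We have not optimized the dependence of the constants on $d$, on $\eta$, or on the density bounds.

## A. Preliminaries

Rescale so that cells have side $1$. The domain becomes $[0,m]^d$, we have $n=Nm^d$, and the radius becomes $\bar r\in[\sqrt{d+3},2\sqrt{d+3})$. Put $\mu=\alpha/(1-\alpha)\in[\alpha,2\alpha]$. The condition $\alpha\ge r^2$ implies $\mu\ge m^{-2}$.

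Write $T=X\cap Y$, $O=Y\setminus X$, $U=X\cup O$, and $\varepsilon=\varepsilon(Y)$. Every point of $\mathbb R^d$ has at most $CN$ neighbors in $X$, and $\deg_X\ge cN$ on $X$. If $\gamma(x)$ counts the neighbors of $x$ in $X\triangle Y$, then
$$\sum_{x\in X}\gamma(x)\le C\varepsilon nN. \tag{4}$$

Let $\mathcal L_Z$ and $D_Z$ be the combinatorial Laplacian and the degree matrix. Let $\nabla g$ denote the difference of $g$ along an edge, and put $E_Z(g)=\sum_{\text{edges}}|\nabla g|^2$. For non-isolated $v$ and $x$, equation (1) gives
$$(\mathcal L_Z+\mu D_Z)u_v^Z=\mu e_v,\qquad u_v^Z(x)=u_x^Z(v). \tag{5}$$
The function $P_Z\xi(v)=\sum_xp_v^Z(x)\xi(x)$ solves $(\mathcal L_Z+\mu D_Z)P_Z\xi=\mu D_Z\xi$. It therefore minimizes
$$J_Z(g;\xi)=\sum_{\text{edges }xy}\Big[\mu^{-1}|\nabla g|^2+(g(x)-\xi(x))^2+(g(y)-\xi(y))^2\Big].$$
Expanding the quadratic gives
$$J_Z(P_Z\xi;\xi)=\sum\deg_Z\cdot\,\xi(\xi-P_Z\xi),\qquad J_Z(g;\xi)-J_Z(P_Z\xi;\xi)\ge\sum\deg_Z\cdot\,(g-P_Z\xi)^2. \tag{6}$$
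If disjoint sets $A,A'$ are completely joined, Jensen's inequality gives
$$(\operatorname{mean}_Ag-\operatorname{mean}_{A'}g)^2\le\frac1{|A||A'|}\sum_{x\in A,\,y\in A'}(g(x)-g(y))^2. \tag{7}$$

**Lemma 1.** $\operatorname{err}(Y)\le C\varepsilon/\alpha$.

*Proof.* Start both walks at the same vertex, drawn from the stationary law on $X$. This law is comparable to the uniform law, so the vertex is deleted with probability at most $C\varepsilon$. At $x\in T$, the two steps can be coupled with failure probability at most $\gamma(x)/\deg_X(x)$. By (4) and stationarity, each step is the first failure with probability at most $C\varepsilon$. The expected number of steps is at most $1/\alpha$. ∎

A *box* is a cube in the domain that is a union of cells. A cell is *damaged* if more than half of its points were deleted. A point $x\in T\cap Q$ is *safe in the box $Q$* if, in every sub-box of $Q$ containing $x$, the fraction of damaged cells is less than $\sqrt\mu$. In particular, its own cell is undamaged. We call $x$ *safe* if it is safe in the whole domain.

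There are at most $C\varepsilon n/N$ damaged cells. The weak-type maximal inequality thus gives
$$\#\{x\in X:x\text{ is deleted or not safe}\}\le C\varepsilon n/\sqrt\mu. \tag{8}$$

For a function $g$ on $T$, let $\bar g(z)$ be its mean in the cell $z$, with $\bar g(z)=0$ if $z$ is damaged. Let $\bar g_Q$ be the average of $\bar g$ over the cells of $Q$.

**Lemma 2.** *If $|g|\le t$, there is $H:T\to[0,\infty)$ with $\sum H^2\le CE_T(g)/N$ such that, whenever $x$ is safe in $Q$,*
$$|g(x)-\bar g_Q|\le\operatorname{side}(Q)\big(H(x)+Ct\sqrt\mu\big).$$

*Proof.* Let $e(z)^2=N^{-2}\sum|\nabla g|^2$, summed over edges of $T$ with an endpoint in $z$. Then $\sum e^2\le2E_T(g)/N^2$. By (7), the means in adjacent undamaged cells $z,z'$ differ by at most $Ce(z)$. The $\ell^1$ Poincaré inequality on a lattice cube gives
$$\operatorname{avg}_Q|\bar g-\bar g_Q|\le C\operatorname{side}(Q)\operatorname{avg}_Q\big(e+t\mathbf 1_{\rm damaged}\big). \tag{9}$$
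Apply (9) along nested boxes leading from $Q$ to the cell $z$ of $x$, halving the side and rounding up at each step. This yields
$$|\bar g(z)-\bar g_Q|\le C\operatorname{side}(Q)\big(Me(z)+t\sqrt\mu\big),$$
where $M$ is the maximal operator over boxes. Take $H(x)=|g(x)-\bar g(z)|+CMe(z)$ in undamaged cells and $H=0$ elsewhere. The bound on $\sum H^2$ follows from the $\ell^2$ boundedness of $M$ and from $\sum_{x\in T\cap z}|g(x)-\bar g(z)|^2\le CNe(z)^2$. ∎

For a power of two $\tau\in[1,m]$, put $t_\tau=C_0/(N^2\tau^d)$, with $C_0$ a large constant.

**Lemma 3.** *Let $Z\in\{X,Y\}$ and $u=u_v^Z$, with $v$ not isolated. Then $E_Z(u\wedge t)\le\mu t$ for all $t>0$. Suppose that $\tau\sqrt\mu\le c_0$, for a small constant $c_0$, and that every point of $A$ is safe in its dyadic box of side $\tau$. Then*
$$N\sum_{x\in A}(u(x)-t_\tau)_+\le C\mu\tau^2.$$

*Proof.* Testing (5) against $u\wedge t$ proves the first claim.

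We have $\sum\deg_Z\cdot\,u=1$, and points of $T$ in undamaged cells have degree at least $cN$. Hence $\bar u_Q\le t_\tau/3$ for every box of side $\tau$. Apply Lemma 2 to $u\wedge t_\tau$. If $x\in A$ and $u(x)\ge t_\tau$, it gives $\tau H(x)\ge t_\tau/3$. Therefore
$$\#\{x\in A:u(x)\ge t_\tau\}\le C\mu\tau^2/(Nt_\tau).$$
For $\tau\ge2$, this implies $N\sum_A(u\wedge t_{\tau/2}-u\wedge t_\tau)\le C\mu\tau^2$. Summing the same estimate over the scales $\tau,\tau/2,\dots,2$ controls everything below height $t_1$.

If $x\in A$ and $u(x)>t_1$, then at least a third of the surviving points in its cell have $u\le t_1/2$. Summing (5) over $\{u>t_1/2\}$ shows that $\sum|\nabla u|$ over the edges leaving this set is at most $\mu$. Each such $x$ contributes at least $cNu(x)$ to that sum. Thus $N\sum_{x\in A,\,u(x)>t_1}u(x)\le C\mu$. ∎

## B. Proof of Theorem 1

The key step bounds the mass that added points can absorb, whatever their arrangement.

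**Lemma 4.** *For $d\le5$, the function $\chi=P_U\mathbf 1_X$ satisfies $J_U(\chi;\mathbf 1_X)\le CN|O|/\varepsilon_d(\alpha)$.*

*Proof.* Degrees and volumes in this proof refer to $U$. Put $I=\mu J_U(\chi;\mathbf 1_X)/N^2$ and $w=|O|/N$. We have $0\le\chi\le1$. By (6), and by summing the equation for $\chi$ over $U$,
$$N^2I=\mu\sum_X\deg\cdot\,(1-\chi)=\mu\sum_O\deg\cdot\,\chi .$$
Summing the equation over a subset $A\subset U$, with edge boundary $\partial A$, then gives
$$N^2I\le\sum_{\partial A}|\nabla\chi|+\mu\operatorname{vol}(A\cap X)+\mu\operatorname{vol}(O\setminus A). \tag{10}$$

Extend the grid of cells to $\mathbb R^d$. For a cell $z$, let $N\rho(z)$ count the points of $O$ within distance $\bar r$ of $z$. Put
$$\theta(z)=N^{-2}\sum|\nabla\chi|,\qquad e(z)^2=N^{-2}\sum|\nabla\chi|^2,$$
with both sums over edges having an endpoint in $z$. There are at most $CN^2(1+\rho)^2$ such edges, so $\theta\le C(1+\rho)e$. Also $\sum\rho\le Cw$ and $\sum e^2\le2I$. Hölder's inequality gives
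$$\sum_{\rho\le1}\theta^2\le CI,\qquad\sum_{\rho>1}\theta^{2/3}\le Cw^{2/3}I^{1/3}. \tag{11}$$

*Step 1: a cut at one scale.* Fix an integer $s\ge1$ and $\lambda>0$ with $\mu s^2\lambda\le1$. Put $\Theta=s^{d-2}/\lambda$ and $K=1+\sqrt{\Theta/\mu}$. Tile $\mathbb R^d$ by blocks of $s^d$ cells. Mark a block $B$ if
$$|O\cap B|>KN\qquad\text{or}\qquad\sum_{z\subset B}\min(\theta(z),\Theta)>c_1s\Theta .$$
Let $\nu$ be the number of marked blocks.

For a marked block $B$, define the *level* of a point $x$ as $\lceil\operatorname{dist}(x,B)/\bar r\rceil$. The level changes by at most one along an edge. Each cell meets at most two levels, and the levels $1,\dots,s$ meet at most $C$ blocks. If $c_1$ is small, there is therefore a level $j_B\in\{1,\dots,s\}$ such that
$$\sum\min(\theta(z),\Theta)<\Theta,$$
where the sum is over cells of unmarked blocks meeting that level. No term is then truncated, so $\sum\theta(z)<\Theta$ over the same cells.

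Let $A$ consist of the points whose level is at most $j_B$ for some marked $B$. It contains every point within $\bar r$ of a marked block. An edge leaving $A$ must thus start in an unmarked block, at level $j_B$ for some $B$. Hence $\sum_{\partial A}|\nabla\chi|\le N^2\Theta\nu$.

Next, $\operatorname{vol}(A\cap X)\le CN^2s^d\nu+CN|O|$. A point of $O\setminus A$ has neighbors only in unmarked blocks, so its degree is at most $CKN$. Since $\mu s^d\le\Theta$, inequality (10) becomes
$$I\le C\Theta\nu+C\mu Kw .$$

At most $w/K$ blocks are marked for the first reason. In a block marked for the second reason, cells with $\theta<c_1/(2\lambda s)$ contribute at most $c_1s\Theta/2$. Consequently,
$$I\le Cw\big(\mu+\sqrt{\mu\Theta}\big)+\frac Cs\sum_z\min(\theta(z),\Theta)\,\mathbf 1\{\lambda s\theta(z)\ge c_1/2\}, \tag{12}$$
with $C$ independent of $s$ and $\lambda$.

*Step 2: $d\le4$.* Take $s=\lfloor\mu^{-1/3}\rfloor$. In (12), a cell with $\rho\le1$ contributes at most $C\lambda\theta^2$. By (11), these cells contribute at most $I/2$ in total once $\lambda$ is a small constant. For the other cells, use $\min(\theta,\Theta)\le\Theta^{1/3}\theta^{2/3}$. We obtain
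$$I\le Cws^{(d-5)/2}+Cs^{(d-5)/3}w^{2/3}I^{1/3}.$$
Thus $I\le Cws^{(d-5)/2}$, and $J_U(\chi;\mathbf 1_X)\le CN|O|\mu^{-(d+1)/6}$. This proves the claim for $d\le4$, including $d=1$.

*Step 3: $d=5$.* Let $L=1+\lfloor\frac14\log_2(1/\mu)\rfloor$ and $\lambda=c_2L$, with $c_2$ small. Sum (12) over $s=1,2,4,\dots,2^{L-1}$. All these scales satisfy $s\le\mu^{-1/4}$ and $\mu s^2\lambda\le1$. The sums over $s$ are geometric:
$$\sum_s\frac\theta s\,\mathbf 1\{\lambda s\theta\ge c_1/2\}\le C\lambda\theta^2,\qquad\sum_s\min\Big(\frac\theta s,\frac{s^2}\lambda\Big)\le C\lambda^{-1/3}\theta^{2/3}.$$
Use the first bound where $\rho\le1$ and the second elsewhere. By (11), the cells with $\rho\le1$ contribute at most $Cc_2LI$, which we absorb by fixing $c_2$. What remains is
$$LI\le CLw\mu^{1/8}+CL^{-1/3}w^{2/3}I^{1/3}.$$
Hence $I\le Cw/L^2$, as required. ∎

For the rest of this section, suppose that $d\le5$ and $\varepsilon\le\delta\,\varepsilon_d(\alpha)$, with $\delta>0$ small. Note that $\varepsilon\le C\delta\sqrt\mu$.

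**Lemma 5.** *If $\xi:U\to[-1,1]$ vanishes on $O$, then*
$$\sum_{v\text{ safe}}\big(P_X\xi(v)-P_Y\xi(v)\big)^2\le\frac{Cn}{\log(1/\delta)}.$$

*Proof.* Write $J_Z(\cdot)=J_Z(\cdot\,;\xi)$ and $g=P_T\xi$. We will construct a function on $U$ whose cost barely exceeds $J_T(g)$.

We have $|g|\le1$ and $J_T(g)\le J_T(0)\le CnN$. The function $H$ of Lemma 2 therefore satisfies $\sum H^2\le C\mu n$. Let $k=\lfloor\log_4\delta^{-1/2}\rfloor$. Since
$$\sum_{i=1}^k4^i\,\#\{H>2^i\sqrt\mu\}\le Cn,$$
some $\Lambda\in\{2,4,\dots,2^k\}$ has $\Lambda^2\#\{H>\Lambda\sqrt\mu\}\le Cn/k$. Let $F$ be the set of safe points with $H\le\Lambda\sqrt\mu$. By (8), $\Lambda^2|X\setminus F|\le Cn(1/k+\sqrt\delta)$.

Any two points $x,y\in F$ lie in a common box of side at most $|x-y|+2$. By Lemma 2, $g|_F$ is $C\Lambda\sqrt\mu$-Lipschitz for the metric that equals $|x-y|+2$ on distinct vertices. Extend it to $U$ with the same Lipschitz constant and clip it to $[-1,1]$. The resulting function $\phi$ costs at most $C\Lambda^2$ on each edge, so
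$$J_X(\phi)\le J_T(g)+CnN(1/k+\sqrt\delta).$$

Set $\psi=\phi\chi$, with $\chi$ from Lemma 4, so that $J_U(\chi;\mathbf 1_X)\le C\delta nN$. There are three kinds of edges.

- Within $X$, we have $|\nabla\psi|\le|\nabla\phi|+|\nabla\chi|$ and $|\psi-\xi|\le|\phi-\xi|+(1-\chi)$. Minkowski's inequality gives $J_X(\psi)\le J_X(\phi)+C\sqrt\delta\,nN$.
- At most $C\varepsilon nN$ edges join $X$ to $O$. Each costs at most $C\Lambda^2+2|\nabla\chi|^2/\mu$.
- An edge $xy$ within $O$ costs at most $C\Lambda^2(\chi(x)^2+\chi(y)^2)+2|\nabla\chi|^2/\mu$.

The last two kinds cost at most $C\Lambda^2\delta nN\le C\sqrt\delta\,nN$ in total.

For $Z\in\{X,Y\}$ we have $T\subset Z\subset U$, and all edge costs are nonnegative. Therefore
$$J_T(P_Z\xi)\le J_Z(P_Z\xi)\le J_U(\psi)\le J_T(g)+\frac{CnN}{\log(1/\delta)}.$$
Apply (6) on $T$, where safe points have degree at least $cN$, and use the triangle inequality. ∎

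**Proof of Theorem 1.** Lemma 1 settles $d\ge6$. For $d\le5$, we pass from test functions to individual seeds.

Fix small numbers $0<\kappa_2<\kappa_1\le c_0$. If $\sqrt\mu>\kappa_2$, Lemma 1 gives $\operatorname{err}(Y)\le C\delta/\kappa_2^2$. Otherwise, let $\tau$ and $\sigma$ be the largest powers of two not exceeding $\min(m,\kappa_1/\sqrt\mu)$ and $\min(m,\kappa_2/\sqrt\mu)$, respectively.

Let $T_1$ be the set of safe points with $\gamma(x)\le\sqrt\delta\deg_X(x)$. By (4) and (8), $|X\setminus T_1|\le C\sqrt\delta\,n$.

For $v\in T_1$, let $\mathcal Q_v$ be the dyadic boxes of side $\sigma$ that meet the ball of radius $1/(\kappa_1\sqrt\mu)$ around $v$. Let $A_v$ be the points of $T_1$ in these boxes. Then
$$|\mathcal Q_v|\le C(\kappa_1\kappa_2)^{-d},\qquad Nt_\tau|A_v|\le C\kappa_1^{-2d},$$
and
$$\|p_v^X-p_v^Y\|_{TV}\le p_v^X(X\setminus A_v)+\sum_{A_v}|p_v^X-p_v^Y|. \tag{13}$$

*The first term.* Symmetry in (5) gives $\sum_vp_v^X(X\setminus T_1)\le C|X\setminus T_1|$. For a coordinate function $\xi$, symmetry and (6) give
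$$\sum_v\deg_X(v)\sum_xp_v^X(x)(\xi(x)-\xi(v))^2=2J_X(P_X\xi;\xi)\le2J_X(\xi;\xi)\le CnN/\mu .$$
By Chebyshev's inequality, the first term of (13) has average at most $C(\sqrt\delta+\kappa_1^2)$.

*The second term.* For $Z\in\{X,Y\}$, put $g=u_v^Z\wedge t_\tau$, and let $\tilde u^Z$ equal $\bar g_Q$ on each $Q\in\mathcal Q_v$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality give
$$N\sum_{A_v}|u_v^Z-\tilde u^Z|\le C\mu\tau^2+C\sigma\sqrt\mu\Big(\sqrt{Nt_\tau|A_v|}+Nt_\tau|A_v|\Big)\le C\big(\kappa_1^2+\kappa_2\kappa_1^{-2d}\big).$$
The difference $\tilde u^X-\tilde u^Y$ is constant on each box. Moreover, $|\deg_X\cdot\,u_v^Y-p_v^Y|\le C\sqrt\delta\,p_v^Y$ on $T_1$. Hence
$$\sum_{A_v}|p_v^X-p_v^Y|\le C\big(\kappa_1^2+\kappa_2\kappa_1^{-2d}+\sqrt\delta\big)+\sum_{Q\in\mathcal Q_v}\big|(p_v^X-p_v^Y)(T_1\cap Q)\big|.$$

Apply Lemma 5 to $\xi=\sum_Q\pm\mathbf 1_{T_1\cap Q}$, with independent random signs over all dyadic boxes of side $\sigma$. Taking expectations gives
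$$\sum_{v\in T_1}\sum_Q\big|(p_v^X-p_v^Y)(T_1\cap Q)\big|^2\le Cn/\log(1/\delta).$$
A final use of Cauchy–Schwarz yields
$$\operatorname{err}(Y)\le C\Big(\kappa_1^2+\kappa_2\kappa_1^{-2d}+\sqrt\delta+\frac{(\kappa_1\kappa_2)^{-d/2}}{\sqrt{\log(1/\delta)}}\Big).$$
Choose $\kappa_1$, then $\kappa_2$, then $\delta$ small enough. ∎

If $O$ is empty, we can take $\chi=1$, and the argument uses only $\varepsilon\le C\delta\sqrt\mu$. This proves Remark 2.

**Proof of Corollary 1.** By (4), all but $C\varepsilon n$ points of $X$ survive and satisfy $\gamma(x)\le\deg_X(x)/4$. If such a point lies in either set difference, then $|p_v^X(x)-p_v^Y(x)|\ge t\deg_X(x)/4\ge ctN$. Sum over $x$ and $v$. ∎

## C. Proofs of Theorems 2 and 3

**Lemma 6** (Absorbing trees). *Let $d\ge3$ and $0<\kappa<1$. For all sufficiently small $\alpha$, depending on $\kappa$, there is a power of two $\ell\le C\alpha^{-4/9}$ with the following property. If $\ell\le m$ and $\mathcal Q$ is any family of dyadic boxes of side $\ell$, one can place a collection $O$ in these boxes, independently of the sample, such that $Y=X\cup O$ satisfies*
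$$|O|\le C\kappa^{-1}\varepsilon_d(\alpha)\,n,\qquad\sum_{Q\in\mathcal Q}\sum_{x\in X\cap Q}p_x^Y(X)\le C\sqrt\kappa\,n .$$

*Proof.* Choose $R=2^L$ with $1\le\mu R^3<8$. Put $\lambda=L$ if $d=5$ and $\lambda=1$ otherwise. Let $\ell$ be the largest power of two with $\ell^d\le\kappa R^{d+1}/\lambda$. For small $\alpha$ we have $R\le\ell\le R^{4/3}$.

*Step 1: construction.* In each $Q\in\mathcal Q$, choose nested families $\mathcal T_j$, each consisting of $b_j$ dyadic boxes of side $s_j=2^{-j}R$. The index runs from the value with $s_j=\ell$ up to $j=L$. For $j\le0$, take $b_j=1$. For $0\le j\le L$, take
$$b_j=2^{(d-2)j+a_j},\qquad a_j=\begin{cases}\lfloor\min(j,L-j)/4\rfloor,&d\ne5,\\0,&d=5.\end{cases}$$
Give each box of $\mathcal T_j$ exactly $b_{j+1}/b_j$ children. This is possible because the ratio is an integer between $1$ and $2^{d-1}$.

For $j\ge0$ we have $b_js_j^{d-2}=2^{a_j}R^{d-2}$. Summing geometric series gives
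$$\sum_j\frac1{b_js_j^{d-2}}\le C\lambda R^{2-d},\qquad\sum_{j\ge0}b_js_j^{(d+1)/2}\le CV, \tag{14}$$
where $V=R^{(d+1)/2}$ for $d=3,4$, $V=LR^3$ for $d=5$, and $V=R^{d-2}$ for $d\ge6$.

Let $q_j=\lceil Ns_j^{(d-1)/2}\rceil$ for $j\ge0$. Add the following groups of points.

- A *hub* of $q_j$ points in the lowest corner cell of each box of $\mathcal T_j$.
- A *wire* from that hub to the hub of each child. It follows a path of at most $Cs_j$ face-adjacent cells, with a fresh group of $q_j$ points in each cell.
- A *sink* of $q_*=\lceil NR^{(d+1)/2}\rceil$ points in the cell of the level-zero hub.

By (14), this uses at most $CNV$ points in each $Q$. So
$$|O|\le CnV/\ell^d\le C\kappa^{-1}n\lambda V/R^{d+1}\le C\kappa^{-1}\varepsilon_d(\alpha)n .$$
For small $\alpha$, this is at most $n$.

*Step 2: an energy inequality.* Let $g=P_Y\mathbf 1_X$, so that $g(x)=p_x^Y(X)$. Define
$$\mathcal E_Q=\sum_{\text{edges with an endpoint in }Q}|\nabla g|^2+\mu\sum_{O\cap Q}\deg_Y\cdot\,g^2 .$$
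Comparison with the zero function gives $\sum_Q\mathcal E_Q\le2\mu J_Y(0;\mathbf 1_X)\le C\mu nN$. We claim that
$$\bar g_Q^{\,2}\le C\lambda R^{2-d}\mathcal E_Q/N^2. \tag{15}$$
We prove this by comparing averages, first down to the leaves through the sample and then back to the sink through the wires.

Let $F_j$ be the set of cells covered by $\mathcal T_j$, and let $A_j$ be the average of $\bar g$ over $F_j$. With $e$ as in Lemma 2, inequality (9) gives
$$|A_j-A_{j+1}|\le C\omega_j\sum_{z\in F_j}e(z),\qquad\omega_j=\frac1{b_js_j^{d-1}}.$$
The sets $F_j$ decrease, and $\omega_i\le2\cdot2^{-3(j-i)/4}\omega_j$ for $i\le j$. Therefore, by (14),
$$\sum_z\Big(\sum_j\omega_j\mathbf 1_{F_j}(z)\Big)^2\le C\sum_j\omega_j^2|F_j|\le C\lambda R^{2-d}.$$
By Cauchy–Schwarz, $(\bar g_Q-A_L)^2$ is at most the right side of (15).

Let $B_j$ be the mean of $g$ over the hubs of level $j$. The boxes of $\mathcal T_L$ are single cells, so (7) gives $(A_L-B_L)^2\le C\mathcal E_Q/(N^2R^{d-2})$.

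Let $E_j$ be the energy between consecutive groups on the wires from level $j$ to level $j+1$, including the links to the hubs. Applying (7) along each wire and averaging gives
$$(B_j-B_{j+1})^2\le\frac{Cs_jE_j}{q_j^2b_{j+1}}\le\frac{CE_j}{N^2b_js_j^{d-2}}.$$
These edge sets are disjoint. Cauchy–Schwarz and (14) thus bound $(B_0-B_L)^2$ by the right side of (15).

Finally, let $B_*$ be the mean over the sink. By (7), $(B_0-B_*)^2\le\mathcal E_Q/(N^2R^d)$. Since the sink is a clique,
$$B_*^2\le\frac{\mathcal E_Q}{\mu q_*(q_*-1)}\le\frac{C\mathcal E_Q}{N^2R^{d-2}}.$$
This proves (15).

*Step 3: summation.* There are at most $(m/\ell)^d$ boxes. By (15) and Cauchy–Schwarz,
$$\sum_{Q\in\mathcal Q}\sum_{X\cap Q}g\le CN\ell^d\sum_{Q\in\mathcal Q}\bar g_Q\le Cn\big(\ell^d\lambda\mu R^{2-d}\big)^{1/2}\le C\sqrt\kappa\,n .\qquad∎$$

**Proof of Theorem 2.** If $\alpha$ exceeds a constant depending on $\eta$, delete the whole sample. We may therefore assume that $\alpha$ is small. Recall that $\mu^{-1/2}\le m$.

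For $d\ge3$, we have $\ell\le m$, and we apply Lemma 6 to all boxes. Since $\|p_v^X-p_v^Y\|_{TV}\ge1-p_v^Y(X)$, we get $\operatorname{err}(Y)\ge1-C\sqrt\kappa$.

For $d\le2$, let $\tau$ and $\sigma$ be the largest powers of two not exceeding $\kappa/\sqrt\mu$ and $\kappa^2/\sqrt\mu$. Delete every point within $\bar r$ of the boundary of a dyadic box of side $\sigma$. This costs $\varepsilon\le C/\sigma\le C\kappa^{-2}\sqrt\alpha$. For a surviving seed $v$, the vector $p_v^Y$ is supported on the box $Q$ containing $v$. Lemma 3, applied to the uncorrupted sample, gives
$$p_v^X(Q)\le C\mu\tau^2+C(\sigma/\tau)^d\le C\kappa .$$
Hence $\operatorname{err}(Y)\ge1-C\kappa$. In both cases, choose $\kappa$ small. ∎

**Proof of Theorem 3.** Constants may now depend on $\Omega,\beta,\eta$, but not on the parameter $\kappa$ below. We have $\mu\asymp m^{-2}$ and $nN\asymp n^2r^d$. Sets are described in the original unit cube.

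Choose a finite union $\Omega_1\subset\Omega$ of closed dyadic cubes with connected interior. Since $\partial\Omega$ is null, we can arrange that $|X\cap(\Omega\setminus\Omega_1)|\le\eta n/4$ for all small $r$. Put $X_1=X\cap\Omega_1$. Fix a Lipschitz function $\phi$ with values in $[0,1]$, equal to $1$ on $\Omega_1$ and compactly supported in $\Omega$.

*Step 1: the corruption.* For $d\ge3$, apply Lemma 6 to the boxes not contained in $\Omega$. Their diameter in the original units is $O(r^{1/9})$.

For $d\le2$, choose a finite union $\Omega_2\subset\Omega$ of dyadic cubes whose interior contains $\operatorname{supp}\phi$. Delete the $O(rn)$ points within $r$ of $\partial\Omega_2$.

For small $r$, neither operation changes any edge meeting $\operatorname{supp}\phi$. Thus
$$E_Y(\phi)+\mu\sum\deg_Y\cdot\,\phi^2\le C\mu nN .$$

*Step 2: scores inside $\Omega$.* Suppose that $g\ge0$ is positive on $X_1$ and that $(\mathcal L_Y+\mu D_Y)g=\mu F$ with $F\ge0$. For positive $g$ we have the identity
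$$(\phi_x-\phi_y)^2-(g_x-g_y)\Big(\frac{\phi_x^2}{g_x}-\frac{\phi_y^2}{g_y}\Big)=\Big(\phi_x\sqrt{g_y/g_x}-\phi_y\sqrt{g_x/g_y}\Big)^2 .$$
When $\phi_x=\phi_y=1$, the right side is at least $(\log g_x-\log g_y)^2$. Apply the identity to $g$ plus a positive constant, sum over edges, and let the constant tend to zero. We get
$$E_{X_1}(\log g)+\mu\sum_{X_1}F/g\le C\mu nN. \tag{16}$$

First take $g=P_Y\mathbf 1_{X_1}$. Then (16) gives $\sum_{v\in X_1}1/p_v^Y(X_1)\le Cn$. So $p_v^Y(X_1)\ge c$ for all but $\eta n/4$ seeds in $X_1$.

Fix such a seed and put $u=u_v^Y$. Apply Lemma 3 with $\tau$ a sufficiently small constant multiple of $m$, so that dyadic boxes of side $\tau$ tile $\Omega_1$. These boxes contain no deletions. The lemma gives $N\sum_{X_1}u\wedge t_\tau\ge c$, and $t_\tau\le C/(nN)$. Hence $u\ge c/(nN)$ on at least $cn$ points of $X_1$.

The graph on $X_1$ is connected, so $u>0$ there, and (16) applies to $g=u$. By (7) and the lattice Poincaré inequality on the fixed connected set $\Omega_1$, there is a number $b$ with
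$$\sum_{X_1}|\log u-b|\le Cm\sqrt{nE_{X_1}(\log u)/N}\le Cn .$$
The preceding lower bound on $u$ forces $b\ge-\log(nN)-C$. By Markov's inequality, there is $t'>0$, independent of $\kappa$, such that $u>t'/(nN)$ at all but $\eta n/4$ points of $X_1$. Choose $t$ so that the threshold $t/(n^2r^d)$ is at most $t'/(nN)$.

*Step 3: scores outside $\Omega$.* For $d\le2$, these scores vanish for every seed in $X_1$. For $d\ge3$, symmetry in (5) and Lemma 6 give
$$\sum_{v\in X}\sum_{x\in X\setminus\Omega}u_v^Y(x)\le\frac CN\sum_{x\in X\setminus\Omega}p_x^Y(X)\le\frac{C\sqrt\kappa\,n}N .$$
For small $\kappa$, at most $\eta^2n^2/16$ of these pairs have a score above the threshold. So for all but $\eta n/4$ seeds, the sweep cut contains at most $\eta n/4$ points of $X\setminus\Omega$.

Adding up the exceptional seeds and the exceptional points completes the proof. ∎

## References

Acerbi, E. and Fusco, N. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 86, 1984.

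Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. In *FOCS*, 2006.

Anonymous. Local spectral clustering of density upper level sets. Manuscript.

Bressan, A. and Sun, Q. On the optimal shape of tree roots and branches. arXiv:1803.01042, 2018.

Cioranescu, D. and Murat, F. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, 1982.

Como, G. and Fagnani, F. Robustness of large-scale stochastic matrices to localized perturbations. *IEEE Trans. Netw. Sci. Eng.*, 2, 2015.

Donoho, D. L. and Huber, P. J. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.

Gaitonde, J. and Mossel, E. On algorithmic robustness of corrupted Markov chains. arXiv:2507.15176, 2025.

Green, A., Balakrishnan, S., and Tibshirani, R. J. Statistical guarantees for local spectral clustering on random neighborhood graphs. *JMLR*, 22, 2021. arXiv:1911.09714.

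Hajłasz, P. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 5, 1996.

Hennig, C. Dissolution point and isolation robustness: robustness criteria for general cluster analysis methods. *J. Multivariate Anal.*, 99, 2008.

Kapralov, M. and Kochetkova, E. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239, 2026.

Moser, J. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 14, 1961.

Ng, A. Y., Zheng, A. X., and Jordan, M. I. Link analysis, eigenvectors and stability. In *IJCAI*, 2001.

Rauch, J. and Taylor, M. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.*, 18, 1975.

Xia, Q. Optimal paths related to transport problems. *Commun. Contemp. Math.*, 5, 2003.

Zhu, Z. A., Lattanzi, S., and Mirrokni, V. S. A local algorithm for finding well-connected clusters. In *ICML*, 2013.
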